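# A Sharp Convexity Criterion for Scheduling Variable-Speed Pumps in a Class of Branched Water Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonvin et al. gave an exact convex mixed-integer model for scheduling identical fixed-speed pumps at one station that feeds a tree of tanks. They asked whether variable-speed pumps, stations in series and demands at junctions could be added. We determine for which pumps this is possible, assuming the affinity laws. Our networks have one-directional flows that merge, or enter tanks, only through valves. Junction pressures have no upper limits, and minimum speeds are allowed only in stations of identical *standard* pumps (quadratic head curve, affine power curve). If every variable-speed pump passes a $2\times2$ matrix test on its nominal curves, the problem has an exact convex formulation whose only integer variables are the on/off decisions. A standard pump passes whenever its power at zero flow is at least 40% of its power at zero head, and four second-order cones then describe it exactly. The test is sharp. A pump that fails it rules out every exact mixed-integer convex formulation on some network with two tanks. A standard pump that fails it makes the problem NP-hard even with all pumps running. A weaker test is sharp for one station with quadratic pipe losses and elevated tanks filled from above. For standard pumps that fail, we prove a cost guarantee independent of the network.

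**Keywords:** pump scheduling, variable-speed pumps, branched water networks, second-order cone programming, exact relaxation

## 1. Introduction

A water utility with elevated tanks can choose when to pump. With variable-speed drives it can also choose how hard to pump, and so avoid producing pressure that a valve must then dissipate. A good schedule weighs the electricity tariff against pipe friction and against the efficiency that a pump loses away from its design point.

Bonvin, Demassey, Le Pape, Maïzi, Mazauric and Samperio [1] studied one station of fixed-speed pumps supplying a tree of pipes, with a valve in front of each tank. For identical pumps, they proved that the hydraulic equations can be relaxed to convex inequalities at no loss. They closed by asking how to integrate further valves, serial stations, junction demands, variable-speed pumps and loops.

Variable speed raises a difficulty that lies in the objective. In the pump model of [1], the power drawn at flow $q$ and relative speed $\omega$ becomes $P^0\omega^3+P\omega^2q$, which is not convex. The usual simplification of a constant efficiency gives the product of flow and head, which is not convex either. No relaxation of the pipe equations removes this.

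We show that the unsimplified power, written as a function of flow and head, can be jointly convex, and that this property decides whether an exact convex model exists. The results hold for the model of Section 3.

1. Joint convexity is equivalent to a test on the nominal curves (Proposition 1). For a standard pump, let $a$ be the power at zero flow divided by the rise in power from zero flow to zero head. The test holds for all flow ranges exactly when $a\ge 2/3$. Four cones then give the convex hull of the on and off states (Proposition 2).
2. If the variable-speed pumps pass, scheduling is exactly a convex mixed-integer program (Theorem 1). This allows any number of stations in series, different pumps in parallel, junction demands, intermediate tanks and level-dependent heads.
3. For one station, quadratic pipe losses and elevated tanks, a weaker test suffices (Theorem 2). The model is exact for tanks filled from above, and has an explicit head error otherwise.
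4. Neither test can be weakened (Theorem 3). For standard pumps, failing the first test makes even the continuous problem NP-hard (Theorem 4), although the convex models keep a performance guarantee (Proposition 3).

Section 2 reviews earlier work and Section 3 states the model. Section 4 proves the positive results, Section 5 treats pumps that fail the tests, and Section 6 concludes.

## 2. Literature review

Work after [1] has mostly addressed the hydraulics of general networks. Bonvin, Demassey and Lodi [2] and Tasseff et al. [3] combine polyhedral relaxations with global search. Singh and Kekatos [4] recover feasible solutions from a penalized conic relaxation. The last two papers consider fixed-speed pumps.

For variable speeds, the common physical model applies the affinity laws to fitted curves [5]. Janus, Ulanicki and Diao [6] approximate it by a mixed-integer linear program. Fooladivanda and Taylor [7] prove that a conic relaxation of the hydraulic constraints is exact under conditions on the topology and the valves. They obtain a conic program for certain energy metrics, and use a heuristic with lower bounds when the objective is nonconvex.

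Two papers are closest to ours. Horváth et al. [8] build a convex approximation of a pump from its curves and use it in mixed-integer optimization. The idea of modeling power as a convex function of flow and head is found there. Pfetsch and Schmitt [9] eliminate the speed and characterize convexity in the pressure at a fixed flow. They then branch on the flow, which takes finitely many values in their design problem. In scheduling, flows are continuous decisions, so joint convexity is needed. To our knowledge, the joint criterion, the exact conic description and the converse theorems below are new.

We borrow several tools. Surplus head is passed down to the valves as in [1], and our network class is close to that of [7]. We also use sum-of-squares certificates on a half-line [10], perspective formulations of disjunctions [11], the midpoint argument of Lubin, Vielma and Zadik [12], and the classical reduction of Subset Sum to concave minimization [13].

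## 3. MINLP for variable-speed pump scheduling

### 3.1. Notation and variables

A network is a directed graph. Its nodes are reservoirs, tanks and junctions, and its arcs are pipes, valves and stations. A station $l$ is a set $K_l$ of pumps in parallel. Water moves only in the direction of the arcs. We assume that:

- the pipes and stations contain no directed cycle;
- every pipe and every station ends at a junction that has no other incoming arc.

Thus tanks are entered through valves, and flows merge only through valves. The networks of [1] belong to this class. So do networks with several sources, with boosters, or with loops closed by valves.

The horizon has $T$ periods of unit length, with prices $C_t\ge0$ and demands $D_{jt}\ge 0$.

| Symbol | Meaning |
|---|---|
| $J_R,\ J_T,\ J_J$ | reservoirs, tanks, junctions |
| $L_P,\ L_V,\ L_S$ | pipes, valves, stations |
| $x_{kt}\in\{0,1\}$ | status of pump $k$ in period $t$ |
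| $\omega_{kt},\ p_{kt}$ | relative speed and power of pump $k$ |
| $q_{lt},\ q_{kt}$ | flow through arc $l$ or pump $k$ |
| $h_{jt}$ | head at node $j$ |

Table 1: Notation.

### 3.2. Potential-flow coupling

*Pipes.* The head loss $\Phi_l$ is convex and nondecreasing, with $\Phi_l(0)=0$. Examples are the Hazen-Williams law and the quadratic law $A_lq+B_lq^2$ of [1].

*Pumps.* We omit the index $k$. At nominal speed, the head $\Psi(u)$ and the power $\Gamma(u)$ are given for flows $u\in[Q^{\min},Q^{\max}]$, where $0<Q^{\min}<Q^{\max}$. Both functions are positive and $C^2$. We assume that $\Psi$ is concave and nonincreasing, and that $3\Gamma>u\Gamma'$.

By the affinity laws, a running pump has lift $g$ and power $p$ given by

$$g=\omega^2\Psi(q/\omega),\qquad p=\omega^3\Gamma(q/\omega),\tag{1}$$

subject to

$$Q^{\min}\le q\le\omega Q^{\max},\qquad \underline\omega\le\omega\le1.\tag{2}$$

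The pump has *fixed speed* if $\underline\omega=1$, and *variable speed* otherwise.

Put $u=q/\omega$. At fixed $q$, the derivatives of $g$ and $p$ in $\omega$ are $\omega(2\Psi-u\Psi')$ and $\omega^2(3\Gamma-u\Gamma')$, and both are positive. If the bound $\underline\omega$ is ignored, the attainable pairs therefore form the convex set

$$\mathcal D=\{(q,g):\ Q^{\min}\le q\le Q^{\max},\ \kappa q^2\le g\le\Psi(q)\},\qquad \kappa=\frac{\Psi(Q^{\max})}{(Q^{\max})^2}.$$

Each point of $\mathcal D$ determines one speed and one power $W(q,g)$. The function $W$ is increasing in $g$.

A pump is *standard* if it has the curves used in [1], namely $\Psi(u)=A-Bu^2$ and $\Gamma(u)=P^0+Pu$, with positive coefficients. Then

$$W(q,g)=P^0\omega^3+P\omega^2q,\qquad \omega=\sqrt{(g+Bq^2)/A}.\tag{3}$$

Its flow at zero head and its two shape parameters are

$$\bar q=\sqrt{A/B},\qquad a=\frac{P^0}{P\bar q},\qquad r=\frac{Q^{\min}}{\bar q}.$$

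*Stations.* Each station is of one of two kinds. A *free* station has arbitrary, possibly different, pumps with $\underline\omega=0$. Even there, (2) keeps the speed at least $Q^{\min}/Q^{\max}$. A *uniform* station has identical standard pumps with any common $\underline\omega\in[0,1]$.

### 3.3. Mathematical model

Let $N_{jt}$ be the inflow minus the outflow at node $j$. Tank $j$ has cross-section $S_j$ and a given initial level $h_{j0}$. Reservoirs have $H_j^{\min}=H_j^{\max}$. Problem $(\mathcal P)$ is to minimize $\sum_t\sum_kC_tp_{kt}$ subject to the following constraints in every period:

$$N_{jt}=D_{jt}\ \ (j\in J_J),\qquad N_{jt}=D_{jt}+S_j(h_{jt}-h_{j,t-1})\ \ (j\in J_T),\tag{4}$$

$$h_{jt}\ge H_j^{\min}\ \ (\text{all } j),\qquad h_{jt}\le H_j^{\max}\ \ (j\in J_R\cup J_T),\tag{5}$$

$$0\le q_{lt}\le Q_l^{\max}\ \ (l\in L_P\cup L_V),\qquad q_{lt}=\sum_{k\in K_l}q_{kt}\ \ (l\in L_S),\tag{6}$$

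$$h_{it}\ge h_{jt}\quad(ij\in L_V),\tag{7}$$

$$h_{it}-h_{jt}=\Phi_{ij}(q_{ijt})\quad(ij\in L_P),\tag{8}$$

and, for each pump $k$ of a station $ij$,

$$x_{kt}=0\Rightarrow q_{kt}=p_{kt}=0,\qquad x_{kt}=1\Rightarrow \text{(1) and (2) with } g=h_{jt}-h_{it}.\tag{9}$$

As in [1], inequality (7) holds even when a valve is closed, and an idle station leaves its two heads unrelated. A tank $j$ may instead be *filled from above*. In that case $H_j^{\max}$ replaces $h_{jt}$ on the right of (7).

## 4. Towards an exact convex model

### 4.1. Two tests on the pump curves

We use two coordinates for the lift: $g$ itself and $\pi=\sqrt g$. Write $V(q,\pi)=W(q,\pi^2)$. Its domain is given by the flow bounds and $\sqrt\kappa\,q\le\pi\le\sqrt{\Psi(q)}$, and is also convex. Define

$$\mu=\frac{3\Gamma-u\Gamma'}{2\Psi-u\Psi'},$$

$$\mathbf M_1=\begin{pmatrix}6\Gamma-2\mu\Psi&2\Gamma'-\mu\Psi'\\2\Gamma'-\mu\Psi'&\Gamma''-\mu\Psi''\end{pmatrix},\qquad 
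\mathbf M_2=\begin{pmatrix}6\Gamma&2\Gamma'\\2\Gamma'&\Gamma''-\mu\Psi''+\dfrac{\mu\Psi'^2}{2\Psi}\end{pmatrix}.$$

A pump *passes Test $i$* if $\mathbf M_i(u)$ is positive semidefinite for all $u\in[Q^{\min},Q^{\max}]$. Test 1 implies Test 2, because $\mathbf M_2-\mathbf M_1=\frac{\mu}{2\Psi}ee^{\top}$ with $e=(2\Psi,\Psi')^{\top}$.

**Proposition 1.** *The function $W$ is convex if and only if the pump passes Test 1. The function $V$ is convex if and only if the pump passes Test 2. For a standard pump, the tests read*

$$9a^2+6ar\ge4\quad\text{(Test 1)},\qquad 9a^2+15ar+8r^2\ge2\quad\text{(Test 2)}.\tag{10}$$

*Proof:* The map $(\omega,u)\mapsto(q,g)=(\omega u,\omega^2\Psi(u))$ is injective for $\omega>0$. Its Jacobian matrix $\mathbf J$ has determinant $-\omega^2(2\Psi-u\Psi')\ne0$. Hence

$$W(\omega u,\omega^2\Psi(u))=\omega^3\Gamma(u)$$

defines a $C^2$ function. Since $W(\lambda q,\lambda^2g)=\lambda^3W(q,g)$, the signature of its Hessian depends only on $u$. We may therefore compute at $\omega=1$.

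One differentiation gives $uW_q+2\Psi W_g=3\Gamma$ and $W_q+\Psi'W_g=\Gamma'$. So $W_g=\mu$ and $W_q=\Gamma'-\mu\Psi'$. A second differentiation gives

$$\mathbf J^{\top}\nabla^2W\,\mathbf J=\begin{pmatrix}6\Gamma&3\Gamma'\\3\Gamma'&\Gamma''\end{pmatrix}-W_q\begin{pmatrix}0&1\\1&0\end{pmatrix}-\mu\begin{pmatrix}2\Psi&2\Psi'\\2\Psi'&\Psi''\end{pmatrix}=\mathbf M_1.$$

For $V$ we have $\pi=\omega\sqrt\Psi$ and $V_\pi=2\mu\sqrt\Psi$. The matrix multiplying $\mu$ is then replaced by

$$\begin{pmatrix}0&\Psi'\\\Psi'&\Psi''-\Psi'^2/(2\Psi)\end{pmatrix},$$

and the result is $\mathbf M_2$. Every $u\in(Q^{\min},Q^{\max})$ occurs at an interior point of the domain, by taking $\omega$ slightly below 1. The two equivalences follow by continuity.

For a standard pump, choose units in which $\Psi=1-u^2$ and $\Gamma=a+u$. Then $2\mu=3a+2u$, the diagonal entries of both matrices are positive, and

$$\det\mathbf M_1=9a^2+6au-4,\qquad \det\mathbf M_2=\frac{2(9a^2+15au+8u^2-2)}{1-u^2}.$$

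The first determinant and the numerator of the second increase with $u$. It is thus enough to check $u=r$. ■

A standard pump passes Test 1 for every flow range exactly when $a\ge2/3$. Equivalently, the fitted power satisfies $\Gamma(0)\ge0.4\,\Gamma(\bar q)$. It passes Test 2 if $a\ge\sqrt2/3$, or if $r\ge1/2$, or if $a\ge1/4$ and $r\ge0.28$.

The modeling choices of [1] point to the convex side of these thresholds. There the head is fitted by a parabola and the power by a line, and the efficiency is observed to be well described by a parabola too. The efficiency is proportional to $q(\bar q-q)(\bar q+q)/(a\bar q+q)$. This is exactly quadratic if and only if $a=1$.

A constant efficiency, on the other hand, gives $W\propto qg$ and fails both tests. The convexity comes from the efficiency loss that this simplification discards.

### 4.2. Four cones per pump

To account for a minimum speed, set $\hat W=W$ in a free station and

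$$\hat W(q,g)=\max\{W(q,g),\ P^0\underline\omega^3+P\underline\omega^2q\}$$

in a uniform station. This is the power at the lowest permitted speed that delivers flow $q$ with lift at least $g$. It is convex if the pump passes Test 1. For a fixed-speed pump it equals $P^0+Pq$ on $\mathcal D$, so it is always convex.

Let $\mathcal E$ be the convex hull, in the variables $(x,q,g,p)$, of

$$\{(0,0,0,p):p\ge0\}\ \cup\ \{(1,q,g,p):(q,g)\in\mathcal D,\ p\ge\hat W(q,g)\}.$$

The next proposition describes $\mathcal E$ without approximation. The idea is that a bound on the power is equivalent to the nonnegativity of a cubic polynomial on a half-line.

**Proposition 2.** *Consider a standard pump with $a\ge2/3$. Put $\theta=2/(3a)$, $y=q/\bar q$ and $z=g/A$. Then $(x,q,g,p)\in\mathcal E$ if and only if there are $s,v,f,\alpha,\beta\ge0$ such that*

$$y^2\le sx,\qquad s^2\le vy,\qquad 3(\theta y+\alpha)^2\le4\beta x,\qquad \big(z+(1-\theta^2)s+\beta\big)^2\le4\alpha f,\tag{11}$$

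$$q\ge Q^{\min}x,\qquad \kappa\bar q^2s\le g,\qquad z+s\le x\le1,\tag{12}$$

$$p\ge\tfrac12P^0(3f+\theta^3v),\qquad p\ge P^0\underline\omega^3x+P\underline\omega^2q.\tag{13}$$

*Proof:* First let $x=1$. Put $\omega=\sqrt{z+y^2}$, $\eta=\theta y$ and

$$F=\tfrac23\omega^3+\eta\omega^2-\tfrac13\eta^3 .$$

By (3), $W=\frac12P^0(3F+\theta^3y^3)$. Expanding the right-hand side verifies the following identity in $\xi$:

$$\tfrac13\xi^3-\eta\xi^2-\big(z+(1-\theta^2)y^2\big)\xi+F=\tfrac13(\xi-\omega-\eta)^2(\xi+2\omega-\eta).\tag{14}$$

Suppose that (11)–(13) hold. Then $s\ge y^2$ and $v\ge y^3$, and (12) gives $(q,g)\in\mathcal D$. The last two cones say that the quadratics

$$\sigma_1(\xi)=\tfrac13\xi^2-(\eta+\alpha)\xi+\beta,\qquad \sigma_0(\xi)=\alpha\xi^2-\big(z+(1-\theta^2)s+\beta\big)\xi+f$$

are nonnegative. Hence, for $\xi\ge0$,

$$0\le\xi\sigma_1(\xi)+\sigma_0(\xi)=\tfrac13\xi^3-\eta\xi^2-\big(z+(1-\theta^2)s\big)\xi+f.$$

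Since $\theta\le1$, the inequality remains true when $s$ is lowered to $y^2$. Take $\xi=\omega+\eta$ and compare with (14). This gives $f\ge F$, and so $p\ge\hat W(q,g)$.

Conversely, let $(q,g)\in\mathcal D$ and $p\ge\hat W(q,g)$. Put $m=\omega+\eta$ and choose

$$s=y^2,\quad v=y^3,\quad\alpha=\tfrac13(2\omega-\eta),\quad\beta=\tfrac13m^2,\quad f=F=\alpha m^2.$$

These values are nonnegative because $\omega\ge y\ge\eta$. They give $\sigma_1=\frac13(\xi-m)^2$ and $\sigma_0=\alpha(\xi-m)^2$. All four cones hold with equality, and (12) and (13) hold too.

Finally, the system is homogeneous apart from $x\le1$. For $0<x<1$, its section is $x$ times the section at $x=1$. For $x=0$, it reduces to $q=g=0$ and $p\ge0$. These are the sections of $\mathcal E$. ■

For a fixed-speed pump with any $a$, the first cone, (12) and the second inequality in (13) describe $\mathcal E$.

### 4.3. Networks with several stations

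Introduce a lift $g_{kt}$ for each pump and a lift $g_{lt}$ for each station. Program $(\mathcal P')$ keeps the objective, the binary variables and (4)–(7). It replaces (8) and (9) by

$$h_{it}-h_{jt}\ge\Phi_{ij}(q_{ijt})\quad(ij\in L_P),\tag{8'}$$

and, for each station $l=ij$ and each $k\in K_l$,

$$\begin{gathered}(x_{kt},q_{kt},g_{kt},p_{kt})\in\mathcal E_k,\qquad 0\le g_{lt}-g_{kt}\le M(1-x_{kt}),\\ h_{jt}-h_{it}\le g_{lt}+M(1-x_{kt}).\end{gathered}\tag{9'}$$

With $H^+$ and $H^-$ the largest and smallest constants in (5), we take

$$M=H^+-H^-+\sum_{l\in L_P}\Phi_l(Q_l^{\max})+\max_k\Psi_k(Q_k^{\min}).$$

Apart from the integrality of $x$, this program is convex. The next theorem converts its solutions into real schedules in one pass through the network.

**Theorem 1.** *Assume that every variable-speed pump passes Test 1. Then each solution of either $(\mathcal P)$ or $(\mathcal P')$ yields a solution of the other, with the same pump statuses, arc flows and tank levels, and with no greater cost. If the pipe losses are quadratic and the variable-speed pumps are standard with $a\ge2/3$, then $(\mathcal P')$ is a mixed-integer second-order cone program. Its size per period is linear in the size of the network.*

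*Proof:* Take a solution of $(\mathcal P)$. Give each running pump and station its actual lift, and give lift 0 to the others. Only the last inequality in (9') can fail, and only at an idle station.

To repair this, fix all variables except the junction heads. Consider (5), (7), (8') and the inequalities $h_{it}\ge h_{jt}-g_{lt}$ at running stations. Their solution set is nonempty, closed, bounded below and stable under componentwise minimum. So it has a least element.

In this element, every junction is joined by a chain of tight inequalities to a fixed head or an attained lower bound. Otherwise, the junctions without such a chain could all be lowered. All heads therefore lie between $H^-$ and $H^++\sum_l\Phi_l(Q_l^{\max})$, and (9') holds.

Conversely, take a solution of $(\mathcal P')$ and fix a period. All running pumps of a station $l$ have $g_{kt}=g_{lt}$. In a uniform station, replace their flows and powers by the mean values. This preserves the station flow, the cost and membership in $\mathcal E_k$.

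Now run each of these pumps at the lowest permitted speed that delivers its flow with lift at least $g_{lt}$. Constraints (2) hold. The pump consumes $\hat W_k(q_{kt},g_{lt})$, which is at most $p_{kt}$ because $\hat W_k$ is convex. In a free station, every running pump has lift exactly $g_{lt}$. In a uniform station, they all have the same flow and speed. In both cases they share one lift $\tilde g_{lt}\ge g_{lt}$.

Keep the head of every node that is not entered by a pipe or a running station. Process the other nodes in a topological order of the pipes and stations, setting

$$\tilde h_{jt}=\tilde h_{it}-\Phi_{ij}(q_{ijt})\quad\text{or}\quad\tilde h_{jt}=\tilde h_{it}+\tilde g_{ijt}$$

according to the unique arc $ij$ that enters $j$. Then (8) and (9) hold. By induction, (8') and (9') give $\tilde h\ge h$. Tank and reservoir heads are unchanged, so (4) and (5) hold. Every valve ends at a node whose head is unchanged, so (7) holds. The cost has not increased, since $C_t\ge0$.

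The conic statement follows from Proposition 2. ■

Since $x$ is preserved, switching limits, minimum run times and start-up costs can be added to both programs. A single uniform station with $\underline\omega=1$ gives back the exactness result for identical pumps in [1].

### 4.4. Networks with one station

We now return to the layout of [1]. One station draws from a reservoir at head 0 and feeds a tree. Each valve ends at a tank, and each tank is a leaf. Junction demands and minimum heads are allowed. The losses are $\Phi_l(q)=A_lq+B_lq^2$, with $A_l\ge0$ and $B_l>0$.

Let $L(j)$ be the set of pipes between the station and node $j$, and put $c_j=\sum_{l\in L(j)}A_l^2/(4B_l)$. We call such a network *elevated* if $H_j^{\min}\ge c_j$ at every leaf. For purely quadratic losses, this only says that the minimum head of each leaf is at least the head of the source.

Heads do not increase along pipes and valves. We can therefore raise each junction's minimum head to at least that of a leaf below it, and assume $H_j^{\min}\ge c_j$ throughout the tree.

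For each node $j$ of the tree, define $\ell_{jt}$ as follows:

- at a junction, $\ell_{jt}=(H_j^{\min}-c_j)^{1/2}$;
- at a tank filled from above, $\ell_{jt}=(H_j^{\max}-c_j)^{1/2}$;
- at any other tank, $\ell_{jt}$ is the affine function of $h_{jt}$ that agrees with $(h_{jt}-c_j)^{1/2}$ at the two extreme levels.

Program $(\mathcal P'')$ has no junction heads. It keeps the objective, (4), (6) and the tank bounds, and adds the cones

$$\pi_t\ge\Big(\ell_{jt}^2+\sum_{l\in L(j)}B_l\Big(q_{lt}+\frac{A_l}{2B_l}\Big)^2\Big)^{1/2}.\tag{15}$$

The pumps satisfy $0\le\pi_t-\pi_{kt}\le\sqrt M(1-x_{kt})$ and $(x_{kt},q_{kt},\pi_{kt},p_{kt})\in\mathcal E_k'$. Here $\mathcal E_k'$ is defined like $\mathcal E_k$, with the convex hull taken in the coordinate $\pi$.

**Theorem 2.** *Consider an elevated one-station network whose variable-speed pumps pass Test 2. Each solution of $(\mathcal P)$ yields a solution of $(\mathcal P'')$ with the same statuses, arc flows and cost. Each solution of $(\mathcal P'')$ yields a schedule with the same statuses and arc flows, and no greater cost. This schedule satisfies all constraints of $(\mathcal P)$, except that (7) may be violated by at most*

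$$\varepsilon_j=\tfrac14\Big(\sqrt{H_j^{\max}-c_j}-\sqrt{H_j^{\min}-c_j}\Big)^2$$

*at a tank $j$ that is not filled from above. In particular, $(\mathcal P'')$ is exact if all tanks are filled from above.*

*Proof:* After squaring, (15) reads

$$\pi_t^2-\sum_{l\in L(j)}\Phi_l(q_{lt})\ \ge\ \ell_{jt}^2+c_j.$$

If the station head is $\pi_t^2$, the left side is the head at junction $j$, or in front of the valve of tank $j$. In the first two cases of the definition of $\ell_{jt}$, the right side is exactly the required head.

In the third case, write $h_{jt}-c_j=(1-\lambda)e_0^2+\lambda e_1^2$, where $e_0,e_1$ are the extreme values of $\ell_{jt}$ and $\lambda\in[0,1]$. Then $\ell_{jt}=(1-\lambda)e_0+\lambda e_1$, and

$$h_{jt}-c_j-\ell_{jt}^2=\lambda(1-\lambda)(e_1-e_0)^2\in[0,\varepsilon_j].$$

Given a solution of $(\mathcal P)$, take for $\pi_t$ the square root of the lift when the station runs. When it is idle, all flows vanish and $\pi_t=\sqrt{H^+}$ satisfies (15). In both cases put $\pi_{kt}=x_{kt}\pi_t$.

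Conversely, $(q,\pi)\mapsto\hat W_k(q,\pi^2)$ is convex by Proposition 1. Set the pumps as in the proof of Theorem 1. They produce a common lift of at least $\pi_t^2$, at no greater cost. At an idle station, take the outlet head to be $\pi_t^2$. Define the other junction heads by (8). The two displayed relations give the claim. ■

For example, take $c_j=0$ and a water level between 85 m and 90 m above the source. Then $\varepsilon_j$ is less than 2 cm.

## 5. Pumps that fail the tests

*Could another convex model do better?* Consider the set of pairs (valve flows, $Z$) such that some feasible schedule has these flows and costs at most $Z$. An *exact mixed-integer convex formulation* is a finite-dimensional convex set, with some coordinates restricted to integers, that projects onto this set. Theorems 1 and 2 provide such formulations, the latter for tanks filled from above. The next result shows that no choice of auxiliary variables can extend them to other pumps.

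**Theorem 3.** *If a variable-speed pump fails Test 1, there is an instance with this single pump, two tanks and one period that has no exact mixed-integer convex formulation. If the pump fails Test 2, there is such an instance on an elevated one-station network with both tanks filled from above.*

*Proof:* By the proof of Proposition 1, the relevant Hessian has a negative eigenvalue at some interior point $(q_0,g_0)$ of $\mathcal D$ whose speed exceeds $\underline\omega$. Put the reservoir at head 0 and take $C_1=1$. Let $\varphi(q_1,q_2)$ be the least cost of delivering inflows $q_1,q_2$ to the two tanks. We work near $q_1=q_2=q_0/2$, and choose the level and flow bounds so that they are slack there.

For Test 1, connect the station outlet to both tanks by valves. Choose the data so that the final level $h_1=h_{10}+q_1/S_1$ of the first tank equals $g_0$ at $q_1=q_0/2$, while the second tank stays below $g_0/2$. Since $W$ increases with the lift,

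$$\varphi(q_1,q_2)=W(q_1+q_2,\ h_{10}+q_1/S_1).$$

This is $W$ composed with an invertible affine map. So the Hessian of $\varphi$ has a negative eigenvalue.

For Test 2, put both inlets at a small height $\delta>0$. Reach them by pipes with losses $B_1q^2$ and $\frac12B_1q^2$, where $B_1=4g_0/q_0^2$. The first tank determines the lift, so

$$\varphi(q_1,q_2)=V\Big(q_1+q_2,\ \sqrt{\delta+B_1q_1^2}\Big).$$

As $\delta\to0$, the inner map converges locally in $C^2$ to an invertible linear map. For small $\delta$, the Hessian of $\varphi$ again has a negative eigenvalue.

In both cases, $\varphi$ is strictly concave on a short segment. Suppose that an exact formulation exists. Following [12], lift each point of the graph of $\varphi$ over this segment to a point of the formulation. There are infinitely many such points, so two of them have integer coordinates with the same parities. Their midpoint belongs to the formulation. But it projects strictly below the graph of $\varphi$, a contradiction. ■

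*Is the difficulty only one of formulation?* When Test 1 holds, fixing the statuses leaves a convex program. When it fails for a standard pump, the remaining problem is hard. A *multiple* of a pump is obtained by multiplying its flows and powers by a positive integer, written in binary. This changes neither $a$ nor $r$.

**Theorem 4.** *Fix a standard pump with rational data and $\underline\omega=0$ that fails Test 1. There is a constant $\gamma>0$ such that computing the optimum of $(\mathcal P)$ within additive error $\gamma$ is NP-hard. This holds for instances with one period, in which every pump is a multiple of the given one and is forced to run.*

*Proof:* By (3), $W_{gg}>0$ everywhere. Choose a rational interior point $(q_0,g_0)$ of $\mathcal D$ with $\det\nabla^2W<0$. Then choose an integer $N$ so large that, at this point,

$$W_{qq}-\frac{W_{qg}^2}{(1+1/N)W_{gg}}<0.\tag{16}$$

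A *chain* consists of $N+1$ one-pump stations in series, fed by a reservoir at head 0. Its last junction has demand $q_0$ and minimum head $(N+1)g_0$, so every pump must run. All other junctions have minimum head 0. A valve after the first station draws an additional flow $d\ge0$. The price is 1.

For given $d$, minimizing the power is a strictly convex problem in the lifts. Let the first lift be $g$ and each of the others be $g_0-(g-g_0)/N$. This choice is optimal if the operating points are interior and

$$W_g(q_0+d,\ g)=W_g\big(q_0,\ g_0-(g-g_0)/N\big).$$

At $d=0$ the solution is $g=g_0$. By the implicit function theorem, the least power $\phi(d)$ is smooth for small $d$, and $\phi''(0)$ is the left side of (16). Choose a rational $\Delta>0$ and a constant $c>0$ such that $\phi''\le-2c/\Delta^2$ on $[0,\Delta]$. Give the valve capacity $\Delta$. For $\lambda\in[0,1]$,

$$\phi(\lambda\Delta)\ge(1-\lambda)\phi(0)+\lambda\phi(\Delta)+c\lambda(1-\lambda),\tag{17}$$

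with equality at $\lambda=0$ and $\lambda=1$.

Take a Subset Sum instance with positive integers $w_1,\dots,w_n$ and a target $0\le b\le\sum_iw_i$. Build $n$ chains, multiplying the flows and powers of the $i$-th by $w_i$. Let all the valves end at one junction with demand $b\Delta$. This network belongs to our class. Its optimum is

$$\min\Big\{\sum_iw_i\,\phi(\lambda_i\Delta):\ \lambda\in[0,1]^n,\ \sum_iw_i\lambda_i=b\Big\}.$$

Put $Z_0=(\sum_iw_i-b)\phi(0)+b\phi(\Delta)$. By (17), the cost is at least $Z_0+c\sum_iw_i\lambda_i(1-\lambda_i)$.

If some subset has sum $b$, the optimum is $Z_0$. Otherwise, rounding each $\lambda_i$ to a nearest integer shows that $\sum_iw_i\min(\lambda_i,1-\lambda_i)\ge1$. The optimum is then at least $Z_0+c/2$.

The numbers $\phi(0)$ and $\phi(\Delta)$ are fixed and algebraic, so $Z_0$ can be evaluated within $c/20$ in polynomial time. An approximation of the optimum within $\gamma=c/10$ therefore decides the instance. ■

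*What do the convex programs still guarantee?* The sets $\mathcal E_k$ and $\mathcal E_k'$ are convex hulls, so $(\mathcal P')$ and $(\mathcal P'')$ remain relaxations for any pumps. The conversions to schedules also remain valid, except that the cost may rise. We bound the rise in terms of the width of the operating range,

$$\Lambda=\ln\frac{Q^{\max}\sqrt{\Psi(Q^{\min})}}{Q^{\min}\sqrt{\Psi(Q^{\max})}}.$$

**Proposition 3.** *Suppose that all variable-speed pumps failing Test 1 are standard and have width at most $\Lambda$. Then the conversion in Theorem 1 multiplies the cost by at most $e^{9\Lambda^2/32}$. On an elevated one-station network, with Test 2 in place of Test 1, the conversion in Theorem 2 multiplies the cost by at most $e^{3\Lambda^2/32}$.*

*Proof:* A point $(1,q,g,p)$ of $\mathcal E$ is a finite average of running states. Write their flows and lifts as $qX$ and $gY$, where $X,Y$ are positive random variables with $\mathbb EX=\mathbb EY=1$. The affine term in $\hat W$ is preserved by averaging. So it suffices to bound $\mathbb E\,W(qX,gY)/W(q,g)$ from below.

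By (3), $W$ is built from monomials by sums, products and positive powers. Hence $\ln W$ is convex in $(\ln q,\ln g)$. Let $b,c\ge0$ be its two partial derivatives at the given point. The affinity laws give $b+2c=3$. With $R=Y/X^2$, the tangent inequality reads

$$W(qX,gY)\ge W(q,g)\,X^3R^c,\qquad 0\le c\le\tfrac32.$$

The values of $\ln R$ lie in an interval of length $2\Lambda$. Put $\psi(\tau)=\ln\mathbb E[X^3R^\tau]$. Then $\psi''$ is the variance of $\ln R$ under a reweighted distribution, so $\psi''\le\Lambda^2$. Jensen's inequality gives $\psi(0)=\ln\mathbb EX^3\ge0$ and $\psi(3/2)=\ln\mathbb EY^{3/2}\ge0$. Therefore

$$\psi(c)\ge-\tfrac12\Lambda^2c\,(\tfrac32-c)\ge-\tfrac9{32}\Lambda^2.$$

For $\mathcal E'$, the conditions are instead $\mathbb EX=\mathbb E\sqrt Y=1$. The function $\chi(\tau)=\ln\mathbb E[XR^\tau]$ vanishes at $0$ and $1/2$, and satisfies $\chi''\le\Lambda^2$. Thus $\chi\ge-\Lambda^2/32$ on $[0,1/2]$. By Jensen's inequality, $\psi(c)\ge3\chi(c/3)\ge-3\Lambda^2/32$. ■

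If $u/\sqrt{\Psi(u)}$ varies by a factor of two over the operating range, the excess costs are below 14.5% and 4.7%. These bounds do not depend on the network size, the horizon or the tariff.

## 6. Conclusion and Future Works

For the considered class of networks, two curves on a pump's data sheet decide whether variable-speed scheduling always has an exact convex mixed-integer model. When the pumps pass Test 1, the approach of [1] extends without loss to variable speeds, stations in series, junction demands and additional valves. For standard pumps with $a\ge2/3$ and quadratic pipe losses, it needs only a mixed-integer conic solver. When a pump fails, two tanks are enough to rule out any exact convex model.

The results do not cover loops without valves, flow reversals, upper limits on junction pressures, or stations that mix different pumps with minimum speeds. They also rely on the affinity laws, and so leave out speed-dependent losses in the motor and the drive. We have run no numerical experiments. The next practical steps are to apply the two tests to manufacturers' catalogues, and to compare (11)–(13) with piecewise linear pump models on real networks.
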